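# Sharp excess risk bounds in the sparse β model for directed networks

Claude

*Autonomous unpublished manuscript*

**Public summary**

- Find the exact first-order minimax excess risk for estimating the edge probabilities of a correctly specified directed sparse β model with $o(n)$ hubs.
- Construct sparse networks on which the $l_0$-constrained maximum likelihood estimator is suboptimal, and repair it when the parameters are $O(\log n)$ and the fraction of hubs is polynomially small.
- Show by example that known supports need not help parameter estimators, and that sparsity levels set too low can force slow rates.

**Abstract:** The directed sparse β model (DSβM) gives individual parameters to $s_1$ senders and $s_2$ receivers among $n$ nodes. Xu and Feng bounded the excess risk of its $l_0$-constrained maximum likelihood estimator (MLE). We determine how far their bound can be lowered. Let $s=s_1+s_2=o(n)$ and $\Delta=s_1\log(n/s_1)+s_2\log(n/s_2)$, and measure risk by Kullback–Leibler divergence. Under correct specification, the minimax risk over all estimators of the edge probabilities is $(1+o(1))\Delta$, with no restriction on the density or on the size of the parameters. If the parameters are bounded by $M\ge3\log n$ and $s_1,s_2\ge\log_2n$, the worst-case risk of the MLE has exact order $M\Delta$. If $M=O(\log n)$ and $s\le n^{1-\zeta}$ for a fixed $\zeta>0$, one pruning step gives a sparse parameter estimator of the optimal order $\Delta$. Known supports reduce the risk to $O(s)$, but for $M\ge 3\log n$ only estimators outside the model can achieve this. Finally, when the sparsity levels are polynomially too small and hub degrees grow polynomially, each local term of the earlier bound is sharp for every estimator obeying the constraints.

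**Keywords:** directed network; sparse β model; excess risk; minimax lower bound; $l_0$-constrained likelihood

**2020 Mathematics Subject Classification:** 05C80; 62C20; 62F30

## 1 Introduction

In many networks a few hubs send or receive far more links than the other nodes. The $p_1$ model [1] and the β model [2, 3] describe this by attaching parameters to every node. Ref. [4] introduced a sparse undirected version, in which only the hubs have their own parameters. Xu and Feng [5] extended it to directed networks with self-loops and showed that the $l_0$-constrained MLE can be found by sorting degrees.

Refs. [4, 5] assess this estimator by its excess risk. On the Kullback–Leibler scale, their bounds grow with the square roots of the degree variances and with the bound $M$ on the parameters. For an $l_1$ penalty, Ref. [6] obtained a bound of order $s\log n/\rho_n$, under conditions that force $s=o(\sqrt n)$. Here all edge probabilities lie in $[\rho_n,1-\rho_n]$, so the bound deteriorates as the network becomes sparse.

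Related models suggest the rate $s\log(n/s)$. Ref. [7] proved the corresponding minimax rate for sparse logistic regression with probabilities bounded away from 0 and 1. Exact constants are known in Gaussian and Poisson sequence models [8–10], where the coordinates can be treated separately. For logistic regression with $N$ observations and $d\ge3$ unrestricted parameters, Ref. [11] showed that the worst-case log-likelihood ratio has order $d\log(eN/d)$. Using that bound on a single support of the DSβM would already cost order $s\log n$, which is too much to identify the constant. Estimators outside the logistic model are known to help in misspecified and online problems [12–14]. Our Theorem 1 exhibits such a gap in a correctly specified network model.

This paper gives lower bounds and examples for the excess risk in the DSβM, with upper bounds that match them. Section 2 recalls the model and the bounds of Ref. [5]. Section 3 states the results, and Section 4 lists what remains open. All proofs are in the supporting information.

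## 2 Directed sparse β models and their excess risk

Let $\sigma(x)=e^x/(1+e^x)$. For $\theta=(\mu,\boldsymbol\alpha,\boldsymbol\beta)\in\mathbb R^{2n+1}$, put $\theta_{ij}=\mu+\alpha_i+\beta_j$. Under $\mathbb P_\theta$, the entries $A_{ij}$, $1\le i,j\le n$, of the adjacency matrix are independent Bernoulli variables with means $\sigma(\theta_{ij})$. We write $d_{i+}$, $d_{+j}$ and $d_+$ for the out-degrees, the in-degrees and the number of edges. The negative log-likelihood is
$$l(\theta)=\sum_{i,j}\big[\log(1+e^{\theta_{ij}})-A_{ij}\theta_{ij}\big].$$

Throughout, $1\le s_1,s_2\le n/2$, $M\ge1$, and
$$s=s_1+s_2,\qquad \Delta=s_1\log\frac n{s_1}+s_2\log\frac n{s_2}.$$
The parameter space is
$$\Theta_s(M)=\{\theta:\ |\mu|\le M,\ \boldsymbol\alpha,\boldsymbol\beta\in[0,M]^n,\ \|\boldsymbol\alpha\|_0\le s_1,\ \|\boldsymbol\beta\|_0\le s_2\},$$
and $\Theta_s(\infty)$ is its union over $M$. The true parameter is $\theta_0$. The MLE $\hat\theta$ is any minimizer of $l$ on $\Theta_s(M)$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

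For two arrays of probabilities, define
$$K(p,q)=\sum_e\Big[p_e\log\frac{p_e}{q_e}+(1-p_e)\log\frac{1-p_e}{1-q_e}\Big].$$
A parameter used as an argument stands for its matrix of edge probabilities, so $K(\theta_0,\theta)=\mathbb E[l(\theta)-l(\theta_0)]$. With $D_+=\mathbb E[d_+]$, the excess risk $\mathcal E_s$ of Ref. [5] is given by
$$D_+\mathcal E_s(\theta)=K(\theta_0,\theta)-\inf_{\theta'\in\Theta_s(M)}K(\theta_0,\theta').$$
The infimum vanishes under correct specification, that is, when $\theta_0\in\Theta_s(M)$. The loss $K(\theta_0,\hat p)$ also makes sense for a *probability estimator* $\hat p$, which may take any value in $[0,1]^{n\times n}$. A *parameter estimator* takes values in $\mathbb R^{2n+1}$.

Let $v_1$ and $v_2$ be the largest variances of an out-degree and of an in-degree. Theorem 2 of Ref. [5], with its three parameter bounds equal to $M$, gives
$$D_+\mathcal E_s(\hat\theta)=O_p\Big(M\sqrt{\operatorname{Var}(d_+)}+M\sum_{k=1}^2s_k\sqrt{v_k\log n}+Ms\log n\Big).\tag{1}$$
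That paper then takes $M=O(\log n)$ and uses the scaling
$$\mu_0=-\gamma\log n+\mu^*,\qquad \alpha_{0i}=\kappa_1\log n+\alpha_i^*,\qquad \beta_{0j}=\kappa_2\log n+\beta_j^*\tag{2}$$
on the supports. Here $\gamma\in[0,2)$, $\kappa_1,\kappa_2\in[0,1)$ and $0\le\gamma-\kappa_1-\kappa_2<1$, and the support sizes are polynomially smaller than $n^{1-\kappa_1}$ and $n^{1-\kappa_2}$. We take the starred terms to be bounded, so that $D_+\asymp n^{2-\gamma}$. Corollary 4 of Ref. [5] states that
$$\mathcal E_s(\hat\theta)=O_p\Big(\frac{\log n}{n^{1-\gamma/2}}+\sum_{k=1}^2\frac{s_k(\log n)^{3/2}}{n^{(3-\gamma-\kappa_k)/2}}\Big).\tag{3}$$
We call the two terms in the sum the local terms.

## 3 Limits of estimation in the DSβM

### 3.1 Excess risk with known supports

Known supports leave $s+1$ free parameters, so one expects a risk of order $s$. This order is attainable, but not by estimating the parameters.

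**Theorem 1.** Let $S_1,S_2$ be given node sets of sizes $s_1,s_2$.

(i) There is a probability estimator with $\mathbb EK(\theta_0,\hat p)\le Cs$ for every $\theta_0\in\Theta_s(\infty)$ whose supports are $S_1,S_2$.

(ii) If $s=o(n)$ and $n$ is large, then every parameter estimator $\check\theta$ has $\mathbb EK(\theta_0,\check\theta)\ge c\Delta$ for some $\theta_0\in\Theta_s(3\log n)$ whose supports are $S_1,S_2$.

In (ii), $\check\theta$ need not be sparse or bounded. The example has one popular receiver. A sender that links only to this receiver may have $\alpha_i=1$ or $\alpha_i=2\log n$. A probability estimator can allow for both cases. A parameter estimator can do so only by shrinking the advantage of the popular receiver, which spoils the fit for all ordinary nodes.

### 3.2 Excess risk with unknown supports

The next theorem gives the limit of any improvement of (1) under correct specification.

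**Theorem 2.** (i) There is a probability estimator with
$$\sup_{\theta_0\in\Theta_s(\infty)}\mathbb EK(\theta_0,\hat p)\le\Delta+Cs\log(2+\Delta/s).$$

(ii) Let $s=o(n)$ and fix $\gamma\in[0,1)$. Every probability estimator has $\mathbb EK(\theta_0,\hat p)\ge(1-o(1))\Delta$ for some $\theta_0\in\Theta_s(\infty)$ with $\mu_0=-\gamma\log n$ and $\boldsymbol\alpha_0,\boldsymbol\beta_0\in[0,1]^n$.

Consequently, if $s=o(n)$, then uniformly in $1\le M\le\infty$,
$$\inf_{\hat p}\sup_{\theta_0\in\Theta_s(M)}\mathbb EK(\theta_0,\hat p)=(1+o(1))\Delta .$$

Part (i) allows edge probabilities arbitrarily close to 0 or 1. Its estimator comes from a minimax theorem, and we do not claim that it can be computed efficiently. The parameters in (ii) have the form (2) with $\kappa_1=\kappa_2=0$.

We now turn to the estimator of Ref. [5].

**Theorem 3.** (i) For every $\theta_0\in\Theta_s(M)$ and $\tau\in(0,1)$, with probability at least $1-\tau$,
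$$D_+\mathcal E_s(\hat\theta)\le CM\big(\Delta+\log(1/\tau)\big).$$

(ii) Suppose that $\log_2n\le s_1,s_2\le n/10$ and $M\ge3\log n$. There is $\theta_0\in\Theta_s(M)$ with $D_+=O(n\log n)$ such that, with probability tending to 1, every MLE satisfies $D_+\mathcal E_s(\hat\theta)\ge cM\Delta$.

Thus, under correct specification, all square-root terms in (1) can be deleted. In the range of (ii), the remaining term is sharp once $s\log n$ is replaced by $\Delta$. In particular, the factor $M$ cannot be removed for the MLE. The examples in Theorems 1(ii) and 3(ii) are covered by (1), but lie outside the scaling (2).

The loss in Theorem 3(ii) comes from ordinary nodes that are selected by chance and receive very large parameters. This suggests pruning the fit. The edge probabilities of an ordinary sender and of an ordinary receiver are
$$\operatorname{out}(\theta)=(\sigma(\mu+\beta_j))_{j\le n},\qquad \operatorname{in}(\theta)=(\sigma(\mu+\alpha_i))_{i\le n}.$$
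For $q\in[0,1]^n$ and $a_n=\frac14\log(n/s)$, let
$$\psi_q(a)=\sum_j\log(1-q_j+q_je^a),\qquad J_q(r)=\max_{0\le a\le a_n}[ar-\psi_q(a)].$$
Define
$$\hat S_1=\{i:J_{\operatorname{out}(\hat\theta)}(d_{i+})>10\log n\},\qquad \hat S_2=\{j:J_{\operatorname{in}(\hat\theta)}(d_{+j})>10\log n\}.$$
The *pruned MLE* $\tilde\theta$ minimizes $l$ over the members of $\Theta_s(M)$ whose supports are contained in $\hat S_1,\hat S_2$. It requires sorting the degrees, two convex fits, and $2n$ concave maximizations in one variable.

**Theorem 4.** Fix $\zeta,B>0$. If $s\le n^{1-\zeta}$ and $M\le B\log n$, then for large $n$,
$$\sup_{\theta_0\in\Theta_s(M)}\mathbb E\big[D_+\mathcal E_s(\tilde\theta)\big]\le C_{\zeta,B}\,\Delta .$$

By Theorem 2, this order is optimal. When the conditions of Theorem 3(ii) also hold, pruning improves the worst-case risk by a factor of order $\log n$. Theorems 3(i) and 4 immediately give the following replacement for (3).

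**Corollary 1.** Suppose that $\theta_0\in\Theta_s(M)$, $M=O(\log n)$, $s\le n^{1-\zeta}$ for a fixed $\zeta>0$, and $D_+\asymp n^{2-\gamma}$. Then
$$\mathcal E_s(\hat\theta)=O_p\Big(\frac{s(\log n)^2}{n^{2-\gamma}}\Big),\qquad \mathcal E_s(\tilde\theta)=O_p\Big(\frac{s\log n}{n^{2-\gamma}}\Big).$$

The first term of (3) has disappeared. For $\tilde\theta$, the $k$th local term is divided by $(n^{1-\gamma+\kappa_k}\log n)^{1/2}$, which grows polynomially whenever $\gamma-\kappa_k<1$.

### 3.3 Excess risk with sparsity levels set too low

The bound (1) does not require $\theta_0\in\Theta_s(M)$. In that generality, the local terms of (3) cannot be improved.

**Theorem 5.** Fix $\kappa\in(0,1)$, $\gamma\in[\kappa,1+\kappa)$ and $\zeta>0$. Suppose that $s_1\le n^{1-\kappa-\zeta}$ and $M\ge2\log n$. Let $\mathcal P$ consist of the parameters with $\mu_0=-\gamma\log n$, $\boldsymbol\beta_0=0$, and at most $n^{1-\kappa-\zeta/2}$ nonzero $\alpha_{0i}$, all in $[\kappa\log n,\kappa\log n+1]$. There is $c=c(\kappa,\gamma,\zeta)>0$ such that every estimator $\check\theta$ with values in $\Theta_s(M)$ satisfies
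$$\sup_{\theta_0\in\mathcal P}\mathbb P\Big(\mathcal E_s(\check\theta)\ge c\,\frac{s_1(\log n)^{3/2}}{n^{(3-\gamma-\kappa)/2}}\Big)\to1 .$$

These parameters obey (2) with $\kappa_1=\kappa$ and $\kappa_2=0$. Transposing the network gives the other local term.

## 4 Conclusions

The room for improvement in the excess risk bound of Ref. [5] depends on whether the constraint set contains the truth. If it does and $s=o(n)$, the minimax value of $D_+\mathcal E_s$ over probability estimators is asymptotically $\Delta$. In the ranges of Theorems 3 and 4, the MLE misses this by a factor of order $M$, and pruning recovers the optimal order. If the constraint set is too small, the local terms of the original bound can be sharp, including their logarithms.

Some questions remain open. We do not know the exact constant for parameter estimators, or whether they attain order $\Delta$ when $M/\log n\to\infty$. We have not decided whether the extra logarithm for $\hat\theta$ in Corollary 1 is needed under (2), or whether the first term of (3) is needed under misspecification.

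## Supporting information

The proofs draw on several earlier ideas. Localized Shtarkov sums as a measure of complexity appear in Ref. [15]. We bound such a sum using Esseen's smoothing method [16] and Ball's functional Santaló inequality [17]. Lemma 2(ii) is a self-concordance argument in the spirit of Ref. [18]. Lemma 4 combines the information method of Ref. [19] with random erasures, as in the area theorem of coding theory [20]. Lemma 5 and the prior with one signal per block are standard in sparse estimation.

### S1 Preliminary lemmas

Put $h_e^2=1-\sqrt{p_eq_e}-\sqrt{(1-p_e)(1-q_e)}$ and $h^2(p,q)=\sum_eh_e^2$. Then $h$ satisfies the triangle inequality. A subscript $F$ on $h$ or $l$ restricts the sum to a set $F$ of entries. We write $H$ for entropy and $I$ for mutual information.

Since $|(\log\sigma')'|\le1$,
$$e^{-|y|}\le\sigma'(x+y)/\sigma'(x)\le e^{|y|}.\tag{4}$$

For a single entry, let $w=p(1-p)$ and $v=q(1-q)$. Then
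$$|p-q|\le3\sqrt w\,h+2h^2,\qquad w/2-2h^2\le v\le2w+4h^2.\tag{5}$$
To see this, write $p=\sin^2x$ and $q=\sin^2y$ with $x,y\in[0,\pi/2]$. Then $h^2=1-\cos(x-y)\ge\frac12\sin^2(x-y)$. The first bound follows from $p-q=\sin(x+y)\sin(x-y)$ and $\sin(x+y)\le2\sqrt w+|\sin(x-y)|$. The second follows from $\sqrt w-\sqrt v=\cos(x+y)\sin(x-y)$.

For a single entry with $q=\sigma(y)$, we also have
$$K(p,q)\ge(1-p)\log(1+e^y)-H(p),\qquad K(p,q)\ge p\Big(\log\frac pq-1\Big)_+,\qquad K(p,q)\ge\frac q2-p.\tag{6}$$
The first inequality drops a nonnegative term from the definition. The others follow from $K\ge0$ and $K\ge p\log(p/q)+q-p$.

Finally, the likelihood separates over rows:
$$l(\theta)=l(\mu,0,\boldsymbol\beta)-\sum_i\big[\alpha_id_{i+}-\psi_{\operatorname{out}(\theta)}(\alpha_i)\big].\tag{7}$$
The analogous identity holds for columns.

For a pair of node sets $S=(S_1,S_2)$, let $\mathcal L_S$ be the linear space of all $\theta$ whose supports are contained in $S_1,S_2$. Its dimension is $d=1+|S_1|+|S_2|$.

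**Lemma 1.** Let $C_0=100\pi e$. For every set $F$ of entries, every $p\in[0,1]^F$ and every $\eta\in(0,1]$,
$$\sum_{x\in\{0,1\}^F}\ \sup_{\theta\in\mathcal L_S}\mathbb P_\theta(A_F=x)\,e^{-\eta h_F^2(p,\theta)}\le(C_0/\eta)^d .$$

*Proof.* All sums over $e$ run over $F$. Identify $\mathcal L_S$ with $\mathbb R^d$, so that $\theta_e=b_e^\top\theta$ for a vector $b_e\in\{0,1\}^d$ with at most three ones. The likelihood depends on the data only through $T=\sum_eA_eb_e\in\mathbb Z^d$. The sum in the lemma therefore equals $\sum_t\sup_\theta\mathbb P_\theta(T=t)e^{-\eta h_F^2(p,\theta)}$.

Put $w_e=p_e(1-p_e)$ and $\bar t=\sum_ep_eb_e$. Define $\Psi(z)=\frac\eta{162}\sum_ew_e(b_e^\top z)^2$ on $[-1,1]^d$, and $\Psi=\infty$ elsewhere.

Fix $\theta$, and let $q_e=\sigma(\theta_e)$, $v_e=q_e(1-q_e)$ and $h^2=h_F^2(p,q)$. For $z\in[-1,1]^d$, put $u=\eta z/50$, so that $u_e=b_e^\top u$ satisfies $|u_e|\le\eta/12$. Exponential tilting gives
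$$\mathbb P_\theta(T=t)=e^{-u^\top(t-\bar t)}\ \mathbb E_\theta e^{u^\top(T-\bar t)}\ \mathbb P_{\theta+u}(T=t).\tag{8}$$
Use $e^y\le1+y+y^2$ for $|y|\le1$, then (5) and $3\sqrt{w_e}h_e|u_e|\le\eta h_e^2/4+9w_eu_e^2/\eta$. This gives
$$\log\mathbb E_\theta e^{u^\top(T-\bar t)}\le\sum_e\big[(q_e-p_e)u_e+v_eu_e^2\big]\le\frac34\eta h^2+\frac{11}\eta\sum_ew_eu_e^2\le\frac34\eta h^2+\Psi(z).$$

To bound the last factor of (8), let $\delta=\sqrt\eta/3$. The function $g(x)=\int_{-1}^1(1-|y|)e^{\mathrm i\delta xy}\,dy$ is nonnegative, and $g(0)=1$. Hence
$$\mathbb P_{\theta+u}(T=t)\le\mathbb E_{\theta+u}\prod_{k=1}^dg(T_k-t_k)\le\int_{[-1,1]^d}\big|\mathbb E_{\theta+u}e^{\mathrm i\delta y^\top T}\big|\,dy .$$
At $|x|\le1$, the characteristic function of a Bernoulli variable with variance $v$ has modulus at most $e^{-v(1-\cos x)}\le e^{-vx^2/3}$. The variances under $\theta+u$ are at least $v_e/3$ by (4), and $(\delta b_e^\top y)^2\le\eta$. By (5), the integrand is at most
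$$\exp\Big(-\frac19\sum_ev_e(\delta b_e^\top y)^2\Big)\le\exp\Big(\frac29\eta h^2-\Psi(y)\Big).$$

Insert both bounds in (8) and optimize over $z$. Since $\frac34+\frac29<1$,
$$\mathbb P_\theta(T=t)e^{-\eta h^2}\le e^{-\Psi^*(\eta(t-\bar t)/50)}\int e^{-\Psi},\qquad \Psi^*(x)=\sup_z[x^\top z-\Psi(z)].$$
The right side does not involve $\theta$. As $\Psi^*$ is 1-Lipschitz for the $l_1$ norm, comparison with an integral bounds the sum over $t$ by
$$(50e/\eta)^d\int e^{-\Psi^*}\int e^{-\Psi}.$$
Ball's inequality (see Ref. [17]) states that $\int e^{-\Psi^*}\int e^{-\Psi}\le(2\pi)^d$ for every even convex $\Psi:\mathbb R^d\to\mathbb R\cup\{\infty\}$ with $0<\int e^{-\Psi}<\infty$. This proves the lemma. ∎

**Lemma 2.** Let $\theta_0\in\mathcal L_S$ and define
$$\xi_S=\sup_{\theta\in\mathcal L_S}\big[l(\theta_0)-l(\theta)+h^2(\theta_0,\theta)\big]\ge0.$$

(i) We have $\mathbb Ee^{\xi_S/2}\le(2C_0)^d$, and hence $\mathbb E\xi_S\le Cd$. The same holds with $l_F,h_F$ for any fixed $F$.

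(ii) If $\theta_0,\theta\in\mathcal L_S\cap\Theta_s(M)$, then $K(\theta_0,\theta)\le2[l(\theta)-l(\theta_0)]+144M\xi_S$.

*Proof.* (i) Let $\bar\theta=(\theta_0+\theta)/2$. Then
$$\sqrt{\mathbb P_{\theta_0}(x)\mathbb P_\theta(x)}=\mathbb P_{\bar\theta}(x)\prod_e\big(1-h_e^2(\theta_0,\theta)\big)\le\mathbb P_{\bar\theta}(x)e^{-h^2(\theta_0,\theta)}.\tag{9}$$
Also $h(\theta_0,\bar\theta)\le h(\theta_0,\theta)$. Therefore $\mathbb Ee^{\xi_S/2}\le\sum_x\sup_{\bar\theta}\mathbb P_{\bar\theta}(x)e^{-h^2(\theta_0,\bar\theta)/2}$, and Lemma 1 applies with $\eta=1/2$. The argument for $F$ is identical.

(ii) Put $u=\theta-\theta_0$, so that $|u_{ij}|\le4M$. Let $f(t)=K(\theta_0,\theta_0+tu)$, a convex function with $f(0)=f'(0)=0$. Then
$$l(\theta_0+tu)-l(\theta_0)=f(t)-tU,\qquad U=\sum_{i,j}(A_{ij}-\mathbb EA_{ij})u_{ij}.$$
In particular, $tU\le f(t)+\xi_S$ for every $t$.

Let $Q=f''(0)$ and $t_0=1/(4M)$. By (4), $Q/3\le f''\le3Q$ on $[0,t_0]$, so $f(1)\ge f(t_0)/t_0\ge t_0Q/6$. At $t=t_0/18$ we get $f(t)/t\le t_0Q/12\le f(1)/2$. Thus $U\le f(1)/2+72M\xi_S$. Substituting this in $f(1)=l(\theta)-l(\theta_0)+U$ gives the claim. ∎

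**Lemma 3.** Let $\theta$ have a finitely supported prior on $\mathcal L_S$. Given $\theta$, let $A,Y$ be independent networks with law $\mathbb P_\theta$. Independently of these, let $G$ contain each entry independently with probability $\epsilon\in(0,1)$, and put $W=(G,A_G)$. Then
$$I(Y;\theta\mid W)\le Cd\log(2/\epsilon).$$

*Proof.* Put $\eta=\epsilon/4$, $Z=(C_0/\eta)^d$ and $\rho=2\log(2Z+1)$. We first show that every finite $\mathcal N\subset\mathcal L_S$ whose points have pairwise $h^2\ge\rho$ satisfies
$$\sum_{\nu\in\mathcal N}e^{-\eta h^2(p,\nu)}\le2Z\quad\text{for all }p.\tag{10}$$
Use induction on $|\mathcal N|$, starting from the empty set. Deleting one point shows that all these sums are at most $2Z+1$. Hence, for each $\nu\in\mathcal N$,
$$\sum_{\nu'\ne\nu}e^{-h^2(\nu,\nu')}\le e^{-\rho/2}(2Z+1)=1.$$
Nonnegative numbers satisfy $\max_\nu y_\nu\ge\sum_\nu y_\nu-\frac12\sum_{\nu\ne\nu'}\sqrt{y_\nu y_{\nu'}}$, where the last sum is over ordered pairs. Apply this to $y_\nu=c_\nu\mathbb P_\nu(x)$ with $c_\nu=e^{-\eta h^2(p,\nu)}$, and sum over $x$. Lemma 1 and (9) give
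$$Z\ge\sum_\nu c_\nu-\frac12\sum_{\nu\ne\nu'}\frac{c_\nu+c_{\nu'}}2e^{-h^2(\nu,\nu')}\ge\frac12\sum_\nu c_\nu ,$$
which is (10).

Now let $\mathcal N$ be a maximal such subset of the support of the prior. Draw $\theta'$ from the posterior given $W$, conditionally independently of $(\theta,Y)$. Let $\nu\in\mathcal N$ be nearest to $\theta'$, so that $h^2(\theta',\nu)\le\rho$.

The pairs $(\theta',W)$ and $(\theta,W)$ have the same law. Therefore $\mathbb El_G(\theta')=\mathbb El_G(\theta)$, and Lemma 2(i), applied given $(G,\theta)$, yields $\mathbb Eh_G^2(\theta,\theta')\le Cd$. It follows that $\mathbb Eh_G^2(\theta,\nu)\le2Cd+2\rho$.

For two fixed parameters, averaging over $G$ gives
$$\mathbb Ee^{-h_G^2}=\prod_e\big[1-\epsilon(1-e^{-h_e^2})\big]\le e^{-2\eta h^2}.$$
Summing over all possible values of $\nu$ and using (10), we obtain $\mathbb E\exp[\eta h^2(\theta,\nu)-h_G^2(\theta,\nu)]\le2Z$. By Jensen's inequality,
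$$\eta\,\mathbb Eh^2(\theta,\nu)\le\log(2Z)+2Cd+2\rho .$$

Let $Q_\nu$ be the probability mass function proportional to $\sup_{\vartheta\in\mathcal L_S}\mathbb P_\vartheta(\cdot)e^{-\eta h^2(\nu,\vartheta)}$. Its normalizing constant is at most $Z$ by Lemma 1. Since $H(Y\mid W)=H(Y\mid W,\theta')\le-\mathbb E\log Q_\nu(Y)$,
$$I(Y;\theta\mid W)\le\mathbb E\log\frac{\mathbb P_\theta(Y)}{Q_\nu(Y)}\le\log Z+\eta\,\mathbb Eh^2(\theta,\nu)\le Cd\log(2/\epsilon).\qquad∎$$

**Lemma 4.** Let $\mathcal S$ be a family of support pairs of sizes $(s_1,s_2)$, and let $\epsilon\in(0,1)$. Some probability estimator satisfies
$$\mathbb EK(\theta_0,\hat p)\le\frac{\log|\mathcal S|+Cs\log(2/\epsilon)}{1-\epsilon}\qquad\text{for all }\theta_0\in\bigcup_{S\in\mathcal S}\mathcal L_S .$$

*Proof.* Take a finitely supported prior on the union, and define $A,Y,G,W$ as in Lemma 3. The Bayes estimator is the posterior mean $\bar p$, and its risk is $R=\sum_e[H(Y_e\mid A)-H(Y_e\mid\theta)]$.

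For a fixed set $F$ and $e\notin F$, we have $H(A_e\mid A_F)=H(Y_e\mid A_F)\ge H(Y_e\mid A)$. For fixed $G$, the chain rule therefore gives
$$I(Y;\theta\mid A_G)\ge I(Y_{G^c};\theta\mid A_G)=I(A_{G^c};\theta\mid A_G)\ge\sum_{e\notin G}\big[H(Y_e\mid A)-H(Y_e\mid\theta)\big].$$
Choose $S\in\mathcal S$ as a function of $\theta$ with $\theta\in\mathcal L_S$. Average over $G$, and apply Lemma 3 given $S$:
$$(1-\epsilon)R\le I(Y;\theta\mid W)\le H(S)+I(Y;\theta\mid W,S)\le\log|\mathcal S|+Cs\log(2/\epsilon).$$

Put $b=1/(4n^2)$. Replacing $\bar p$ by $b+(1-2b)\bar p$ raises the loss by at most $-n^2\log(1-2b)\le1$. Estimators with entries in $[b,1-b]$ form a compact convex subset of a Euclidean space. On this set the average risk is finite, continuous and convex in the estimator, and it is affine in the prior.

Fan's theorem [21] says that, under these conditions, the minimum over estimators and the supremum over a convex set of priors can be interchanged. Applying it to the finitely supported priors proves the lemma, after enlarging $C$. ∎

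**Lemma 5.** Consider $m$ independent rows of independent Bernoulli entries with logits $x_1,\dots,x_n$. In one uniformly chosen row, all logits are raised by $a>0$. Put $V=\sum_j\sigma'(x_j)$. Suppose that $m\to\infty$, $a\to0$ and $Va^2\le(2-\delta)\log m$ for a fixed $\delta\in(0,1]$. Then any guess of the chosen row, possibly randomized, is correct with probability $o(1)$, uniformly in the guess and in the $x_j$.

*Proof.* Let $\Lambda_i$ be the likelihood ratio of the raised law to the original law in row $i$. If $i$ is the chosen row, (4) shows that $\log\Lambda_i$ has mean at most $e^aVa^2/2$ and variance at most $e^aVa^2$. By Chebyshev's inequality, $\Lambda_i\le m^{1-\delta/4}$ with probability $1-o(1)$.

Let $\mathbb P_*$ be the law with no raised row. The success probability is at most
$$o(1)+\frac1m\sum_im^{1-\delta/4}\,\mathbb P_*(\text{the guess is }i)=o(1).\qquad∎$$

### S2 Proof of Theorem 1

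Part (i) is Lemma 4 with $|\mathcal S|=1$ and $\epsilon=1/2$.

For (ii), transpose and relabel so that $s_1\ge s_2$ and $1\in S_2$. Put $L=\log(n/s_1)$. Then $L\to\infty$ and $\Delta\le2s_1L$ for large $n$.

Set $\mu_0=-3\log n$, $\beta_{01}=3\log n$, and $\beta_{0j}=1$ for the other $j\in S_2$. For $i\in S_1$, draw $\alpha_{0i}$ independently and uniformly from $\{1,2\log n\}$.

Call $i\in S_1$ *ambiguous* if its row is $(1,0,\dots,0)$. Under either value of $\alpha_{0i}$, this has probability at least $\frac12(1+e/n)^{-n}\ge c_1:=\frac12e^{-e}$. Thus the number $N$ of ambiguous rows has $\mathbb EN\ge c_1s_1$. The rows are independent, so in an ambiguous row each value has posterior probability at least $c_1/2$.

It suffices to show that every $\theta\in\mathbb R^{2n+1}$ has posterior expected loss at least $cNL$. Let $\bar\theta_i$ be the mean of $\theta_{ij}$ over $j\ge2$. The difference $y=\theta_{i1}-\bar\theta_i$ is the same for all rows.

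*Case 1: $y\le\log n+L/2$.* Take $i\notin S_1$. If $\theta_{i1}\le-1$, the first entry costs at least $K(1/2,\sigma(-1))>0$. Otherwise $\bar\theta_i\ge-1-\log n-L/2$. The other entries have true probabilities at most $en^{-3}$, so (6) and convexity bound their total cost below by
$$\frac{n-1}2\log(1+e^{\bar\theta_i})-\frac1n\ge ce^{-L/2}.$$
Here we used $e^{-L/2}\ge n^{-1/2}$. Summing over at least $n/2$ rows gives a loss of order at least $ne^{-L/2}=s_1e^{L/2}\ge NL/2$.

*Case 2: $y>\log n+L/2$.* Take an ambiguous row $i$. If $\theta_{i1}\ge L/4$, then (6) gives a loss of at least $\sigma(-1)L/4-\log2$ when $\alpha_{0i}=1$.

Otherwise $\bar\theta_i\le-\log n-L/4$. When $\alpha_{0i}=2\log n$, all true probabilities in the row are at least $1/(2n)$. The second inequality of (6) then gives a loss of at least
$$\sum_{j\ge2}\frac{-\theta_{ij}-\log n-2}{2n}\ge\frac{n-1}{2n}\Big(\frac L4-2\Big).$$
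Either way, the row has posterior expected loss at least $cL$. ∎

### S3 Proof of Theorem 2

(i) There are $\binom n{s_1}\binom n{s_2}\le e^{\Delta+s}$ support pairs. Apply Lemma 4 with $\epsilon=s/(2s+\Delta)$, and use $(1-\epsilon)^{-1}\le1+2\epsilon$.

(ii) Fix $\delta\in(0,1)$. Put $p=\sigma(\mu_0)$, $w=p(1-p)$, $m_k=\lfloor n/s_k\rfloor$ and
$$a_k^2=\frac{2(1-\delta)\log m_k}{nw},\qquad k=1,2.$$
Then $m_k\to\infty$ and $a_k\to0$. Take $s_1$ disjoint blocks of $m_1$ rows. In each block, set $\alpha_i=a_1$ at one uniformly chosen row. Choose $\boldsymbol\beta$ in the same way, using $s_2,m_2,a_2$. All choices are independent, and all other coordinates are zero.

Bars now denote posterior means. Within a block, $\sum_i(\bar\alpha_i/a_1)^2\le\max_i\bar\alpha_i/a_1$. The expectation of this maximum is the probability that the posterior mode finds the chosen row. It is $o(1)$ by Lemma 5, applied given $\boldsymbol\beta$ and the rows outside the block, because $V=(1+o(1))nw$. The same argument applies to columns. Hence
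$$\mathbb E\|\bar{\boldsymbol\alpha}\|_2^2=o(s_1a_1^2),\qquad\mathbb E\|\bar{\boldsymbol\beta}\|_2^2=o(s_2a_2^2).$$

By (4), $p_{ij}-p=(1+o(1))w(\alpha_i+\beta_j)$ uniformly. All these terms are nonnegative, so the same relation holds between posterior means. Thus
$$\mathbb E\sum_{i,j}(p_{ij}-\bar p_{ij})^2=\mathbb E\sum_{i,j}(p_{ij}-p)^2-\mathbb E\sum_{i,j}(\bar p_{ij}-p)^2\ge(1-o(1))\,nw^2(s_1a_1^2+s_2a_2^2).$$
Taylor's formula gives $K(p_{ij},\bar p_{ij})=(1+o(1))(p_{ij}-\bar p_{ij})^2/(2w)$ uniformly. The Bayes risk is therefore at least $(1-\delta-o(1))\Delta$. Since $\delta$ is arbitrary, (ii) follows.

For the last assertion, take $\gamma=0$ in (ii) and note that $\Delta/s\to\infty$. ∎

### S4 Proof of Theorem 3

(i) Let $S_0$ be the true support pair. Let $\xi^*$ be the maximum of $\xi_{S\cup S_0}$ over all pairs $S$ of sizes $(s_1,s_2)$, with unions taken componentwise. Since $\Delta\ge s\log2$, Lemma 2(i) gives
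$$\mathbb Ee^{\xi^*/2}\le e^{\Delta+s}(2C_0)^{2s+1}\le e^{C\Delta}.\tag{11}$$
As $l(\hat\theta)\le l(\theta_0)$, Lemma 2(ii) gives $K(\theta_0,\hat\theta)\le144M\xi^*$. Markov's inequality proves (i).

(ii) By transposition, assume $s_1\ge s_2$. Put $k=\lfloor\log_2(n/s_1)\rfloor-1$. Then $2\le k\le s_2$ and $s_1k\ge c\Delta$. Set
$$\mu_0=-M,\qquad\boldsymbol\alpha_0=0,\qquad\beta_{0j}=M\,\mathbf 1\{j\le k\}.$$
Then $D_+\le nk/2+1$. With probability tending to 1, the following three events hold:

- No edge enters a node $j>k$, since $n^2e^{-M}\le1/n$.
- We have $0.4n\le d_{+j}\le0.6n$ for every $j\le k$.
- At least $s_1$ rows link to all of the first $k$ nodes, since their number is binomial with mean $n2^{-k}\ge2s_1\to\infty$.

Work on these events, and let $\hat\theta$ be any MLE. For $j>k$, $l$ is strictly increasing in $\beta_j$, so $\hat\beta_j=0$. Thus $\beta_1,\dots,\beta_k$ can be varied without violating the sparsity constraint.

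Lowering $\mu$ and raising $\beta_1,\dots,\beta_k$ by the same amount strictly decreases $l$. Hence either $\hat\mu=-M$ or some $\hat\beta_j=M$. In the second case $\partial l/\partial\beta_j\le0$, which gives $n\sigma(\hat\mu+M)\le d_{+j}\le0.6n$. In both cases $\hat\mu\le1-M$.

Next, for every $j\le k$,
$$-1\le\hat\mu+\hat\beta_j\le1.$$
The upper bound follows from $\hat\mu\le1-M$. The lower bound is clear if $\hat\beta_j=M$. Otherwise $\partial l/\partial\beta_j\ge0$, so $0.4n\le s_1+n\sigma(\hat\mu+\hat\beta_j)$. This gives $\sigma(\hat\mu+\hat\beta_j)\ge0.3>\sigma(-1)$.

Let $\psi=\psi_{\operatorname{out}(\hat\theta)}$. For $0\le a\le M/4$ and large $n$,
$$k-\psi'(a)\ge\sigma(-1-a)-ne^{1-M+a}\ge\tfrac12e^{-1-M/4}-ne^{1-3M/4}>0 .$$
By (7), selecting a row of degree $r$ gains $\max_{0\le a\le M}[ra-\psi(a)]$. For $r=k$, this gain is positive and is attained only at some $a\ge M/4$. For $r<k$, it is strictly smaller. Therefore $\hat{\boldsymbol\alpha}$ has $s_1$ nonzero entries, all at least $M/4$.

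In these rows, the first $k$ entries have true probability $1/2$ and fitted logit at least $M/4-1$. By (6),
$$K(\theta_0,\hat\theta)\ge s_1k\Big(\frac{M/4-1}2-\log2\Big)\ge cM\Delta.\qquad∎$$

### S5 Proof of Theorem 4

Constants in this proof may depend on $\zeta$ and $B$.

*Step 1: stability of $J$.* We claim that, for $p,q\in[0,1]^n$,
$$11e^{3a_n}h^2(p,q)\le1\quad\Longrightarrow\quad J_q\le2J_p+1.\tag{12}$$
Let $V=\sum_jp_j(1-p_j)$, $h=h(p,q)$ and $0\le a\le a_n$. By (5) and the Cauchy–Schwarz inequality,
$$|\psi_p(a)-\psi_q(a)|\le(e^a-1)\|p-q\|_1\le3ae^a\sqrt V\,h+2e^ah^2\le\tfrac14a^2e^{-a}V+11e^{3a}h^2 .$$
By (4), $\psi_p''\ge e^{-a}V$ on $[0,a]$, so $\psi_p(a)-2\psi_p(a/2)\ge\frac14a^2e^{-a}V$. Hence $\psi_q(a)\ge2\psi_p(a/2)-1$, which proves (12).

For large $n$, any $\theta,\theta'\in\Theta_s(M)$ share at least $n/2$ rows with $\alpha_i=\alpha_i'=0$. Thus $h^2(\operatorname{out}(\theta),\operatorname{out}(\theta'))\le2h^2(\theta,\theta')/n$, and likewise for columns. Moreover,
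$$e^{3a_n}\frac{s\log n}n=(s/n)^{1/4}\log n\to0.$$
So whenever $h^2(\theta,\theta')=O(s\log n)$, (12) applies in both directions to the out-vectors and to the in-vectors.

*Step 2: no ordinary node is kept.* Let $\alpha_{0i}=0$ and $J=J_{\operatorname{out}(\theta_0)}$. The function $J$ is nondecreasing, and Chernoff's bound gives $\mathbb P(d_{i+}\ge r)\le e^{-J(r)}$. Hence $\mathbb P(J(d_{i+})>4\log n)\le n^{-4}$. The same holds for columns.

Let $\Omega$ be the event that all these statistics are at most $4\log n$ and that $\xi^*\le Cs\log n$. By (11), $\mathbb P(\Omega^c)\le3n^{-3}$ for a suitable $C$.

On $\Omega$, we have $h^2(\theta_0,\hat\theta)\le\xi^*=O(s\log n)$. Since $8\log n+1\le10\log n$, Step 1 shows that $\hat S_1,\hat S_2$ are contained in the true supports. Thus $\tilde\theta\in\mathcal L_{S_0}$.

*Step 3: the discarded hubs cost little.* The function $a\mapsto ar-\psi_q(a)$ is concave and vanishes at 0. Therefore
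$$ar-\psi_q(a)\le\max(1,M/a_n)\,J_q(r)\le CJ_q(r),\qquad0\le a\le M.\tag{13}$$

Work on $\Omega$. Obtain $\theta^{(1)}$ from $\theta_0$ by setting $\alpha_i=0$ for $i\notin\hat S_1$. For these rows, Step 1 gives $J_{\operatorname{out}(\theta_0)}(d_{i+})\le21\log n$. At most $s_1$ coordinates change, so (7) and (13) give $l(\theta^{(1)})-l(\theta_0)\le Cs\log n$.

By the definition of $\xi^*$, it follows that $h^2(\theta_0,\theta^{(1)})=O(s\log n)$. Hence also $h^2(\hat\theta,\theta^{(1)})=O(s\log n)$. Step 1 now gives $J_{\operatorname{in}(\theta^{(1)})}(d_{+j})\le21\log n$ for $j\notin\hat S_2$.

Obtain $\theta^{(2)}$ from $\theta^{(1)}$ by setting these $\beta_j$ to zero. The column form of (7), with (13), gives $l(\theta^{(2)})-l(\theta^{(1)})\le Cs\log n$. Since $\theta^{(2)}$ is feasible for the refit, $l(\tilde\theta)-l(\theta_0)\le Cs\log n$.

*Step 4: the risk.* On $\Omega$, apply Lemma 2(ii) to the single space $\mathcal L_{S_0}$:
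$$K(\theta_0,\tilde\theta)\le Cs\log n+144M\xi_{S_0}.$$
Off $\Omega$, the loss is at most $4Mn^2$, because corresponding logits differ by at most $4M$. Since $\mathbb E\xi_{S_0}\le Cs$, the risk is $O(s\log n)$. Finally, $s\log n\le\Delta/\zeta$. ∎

### S6 Proof of Theorem 5

Constants in this proof may depend on $\kappa,\gamma,\zeta$. Put
$$m=\lfloor n^{\zeta/2}\rfloor,\qquad V=n\sigma'((\kappa-\gamma)\log n)\asymp n^{1-\gamma+\kappa},\qquad a=\sqrt{(\log m)/V}\to0.$$
Take $s_1$ disjoint blocks of $m$ rows, and give all their rows $\alpha_{0i}=\kappa\log n$. Independently in each block, choose a uniform *leader* and raise its parameter by $a$. The other rows have $\alpha_{0i}=0$. For large $n$, this prior is supported on $\mathcal P$, and $D_+\asymp n^{2-\gamma}$.

A non-leader in a block has expected out-degree $\lambda\asymp V$, and rows outside the blocks have smaller expected out-degrees. A leader has expected out-degree $\lambda+g$, where $g\asymp Va\asymp\sqrt{V\log n}$.

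Call row $i$ selected if $\check\alpha_i>0$. At most $s_1/2$ blocks contain two or more selected rows. By Lemma 5, the expected number of blocks whose only selected row is the leader is $o(s_1)$. Hence, with probability tending to 1, the number $N$ of unselected leaders is at least $s_1/4$. Work on this event, and let $\psi=\psi_{\operatorname{out}(\check\theta)}$.

*Case 1: $\psi'(0)>n^{1-\gamma+\kappa/2}$.* The fitted probabilities sum to at least $n\psi'(0)$. By (6), $K(\theta_0,\check\theta)\ge cD_+n^{\kappa/2}$. The feasible point $(\mu_0,0,0)$ has loss at most $\sum_i\alpha_{0i}\mathbb Ed_{i+}=O(D_+\log n)$. So $\mathcal E_s(\check\theta)\ge1$ for large $n$, while the claimed lower bound tends to 0.

*Case 2: $\psi'(0)\le n^{1-\gamma+\kappa/2}$.* Let $\Gamma(x)=\max_{0\le t\le M}[xt-\psi(t)]$, which is nonnegative and nondecreasing. For $0\le t\le\frac\kappa4\log n$ and large $n$, we have $\psi'(t)\le e^t\psi'(0)<\lambda$. The maximizer defining $\Gamma(\lambda)$ is therefore at least $\frac\kappa4\log n$, and
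$$\Gamma(\lambda+g)-\Gamma(\lambda)\ge\frac\kappa4\,g\log n .$$

Hold $\check\mu$ and $\check{\boldsymbol\beta}$ fixed. By (7), the loss is a constant minus $\sum_i[\alpha_i\mathbb Ed_{i+}-\psi(\alpha_i)]$. At $\check{\boldsymbol\alpha}$, this sum is at most $(s_1-N)\Gamma(\lambda+g)+N\Gamma(\lambda)$. A feasible vector supported on the leaders achieves $s_1\Gamma(\lambda+g)$. Hence
$$D_+\mathcal E_s(\check\theta)\ge\frac\kappa4\,Ng\log n\ge c\,s_1\sqrt V(\log n)^{3/2}.$$
Dividing by $D_+$ gives the stated bound. Its probability, averaged over the prior, tends to 1, and so does the supremum over $\mathcal P$. ∎

## References

[1] Holland P W, Leinhardt S. An exponential family of probability distributions for directed graphs. *Journal of the American Statistical Association*, **1981**, *76*: 33–50.

[2] Chatterjee S, Diaconis P, Sly A. Random graphs with a given degree sequence. *Annals of Applied Probability*, **2011**, *21*: 1400–1435.

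[3] Yan T, Leng C, Zhu J. Asymptotics in directed exponential random graph models with an increasing bi-degree sequence. *Annals of Statistics*, **2016**, *44*: 31–57.

[4] Chen M, Kato K, Leng C. Analysis of networks via the sparse β-model. *Journal of the Royal Statistical Society: Series B*, **2021**, *83*: 887–910.

[5] Xu Z A, Feng Q Q. Sparse β model for the directed networks. *JUSTC*, **2025**, *55*. DOI: 10.52396/JUSTC-2024-0139.

[6] Stein S, Leng C. An annotated graph model with differential degree heterogeneity for directed networks. *Journal of Machine Learning Research*, **2023**, *24*. arXiv: 2108.09504.

[7] Abramovich F, Grinshtein V. Model selection and minimax estimation in generalized linear models. *IEEE Transactions on Information Theory*, **2016**, *62*: 3721–3730.

[8] Donoho D L, Johnstone I M, Hoch J C, et al. Maximum entropy and the nearly black object. *Journal of the Royal Statistical Society: Series B*, **1992**, *54*: 41–81.

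[9] Mukherjee G, Johnstone I M. Exact minimax estimation of the predictive density in sparse Gaussian models. *Annals of Statistics*, **2015**, *43*: 937–961.

[10] Yano K, Kaneko R, Komaki F. Minimax predictive density for sparse count data. *Bernoulli*, **2021**, *27*: 1212–1238.

[11] Chardon H, Pathak R, Zhivotovskiy N. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv: 2608.02507, **2026**.

[12] Hazan E, Koren T, Levy K Y. Logistic regression: Tight bounds for stochastic and online optimization. In: Conference on Learning Theory, **2014**.

[13] Foster D J, Kale S, Luo H, et al. Logistic regression: The importance of being improper. In: Conference on Learning Theory, **2018**.

[14] Mourtada J, Gaïffas S. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *Journal of Machine Learning Research*, **2022**, *23*. arXiv: 1912.10784.

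[15] Grünwald P D, Mehta N A. A tight excess risk bound via a unified PAC-Bayesian–Rademacher–Shtarkov–MDL complexity. In: Algorithmic Learning Theory, **2019**.

[16] Esseen C G. On the Kolmogorov–Rogozin inequality for the concentration function. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **1966**, *5*: 210–216.

[17] Artstein-Avidan S, Klartag B, Milman V. The Santaló point of a function, and a functional form of the Santaló inequality. *Mathematika*, **2004**, *51*: 33–48.

[18] Bach F. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, **2010**, *4*: 384–414.

[19] Yang Y, Barron A. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, **1999**, *27*: 1564–1599.

[20] Ashikhmin A, Kramer G, ten Brink S. Extrinsic information transfer functions: Model and erasure channel properties. *IEEE Transactions on Information Theory*, **2004**, *50*: 2657–2673.

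[21] Fan K. Minimax theorems. *Proceedings of the National Academy of Sciences*, **1953**, *39*: 42–47.
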